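\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Trap}{\textsc{TRAP}}
\newcommand{\Snare}{\textsc{SNARE}}
\newcommand{\Lure}{\textsc{LURE}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{\Lure{}: Trading Deposits for Rounds in\\Rational Byzantine Consensus}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baiting protocols such as \Trap{} and \Snare{} deter forks by paying a coalition member more for betrayal than its share of the loot. Their deposits are therefore proportional to the value at stake, and their coalitions are capped at a fixed fraction of the players. We show that communication rounds can replace the deposit.

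We present \Lure{} (\emph{Leniency Under Repeated Exchanges}), a partially synchronous consensus protocol that tolerates $f$ Byzantine players for $n\geq 3f{+}2$. For every deposit $L>0$, every attack budget $G$ and \emph{any number} of rational players, enough rounds ensure that every Nash equilibrium of the coalition forks with probability at most $\epsilon$. For $n=5f{+}1$, it suffices to add $O(G/(nL)+\log(n/\epsilon))$ rounds. We assume ideal signatures and private channels, risk-neutral coalition members who know which players are correct, and a public settlement of deposits after the coalition has divided its loot. A variant with a rare large reward, covered by fines only in expectation, lets the coalition divide its loot after the settlement.

The tradeoff is optimal among protocols that only impose fines. Fix $n\geq 3f{+}2$ and $0<\epsilon<1/2$. If the latency is $D$ and players ignore gains of at most $\eta$, the least deposit is
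\[
\Theta\!\left(\frac{G}{\min\{D,\ \log(G/\eta)\}}\right)
\]
once the denominator is large enough. For $n=3f{+}1$ it is at least $(1-\epsilon)G$ at every latency.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \Trap{} protocol~\cite{TRAP} and its successor \Snare{}~\cite{SNARE} defend consensus against a coalition large enough to fork it. Each player posts a deposit, and a member who exposes the coalition in time is rewarded from the deposits of the others. Exposure destroys the fork, so the reward must exceed the informant's share of the gain. For a fixed number of players, the deposit is then a fixed fraction of the gain, however long the players are willing to wait for a decision. The coalition is also capped, at about $73\%$ in \Snare{} and at $80\%$ in a variant that it sketches.

We ask how small the deposit can be, and find that the answer depends on latency. Two ideas lead to this result.

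First, betrayal can come in small amounts. In \Lure{}, a coalition member may send a correct player a private \emph{tip}, which names a probability with which that player should refuse to decide. The player acts on the highest tip, and the sender of that tip may later be pardoned. Slightly outbidding the other members risks only a small part of the loot, but it takes the whole chance of a pardon. Even a tiny deposit can therefore start a bidding war.

Second, a member bids only if it believes that it has a rival. The coalition can exploit this by staging loyalty tests, in which one member alone has seen the fraud and is paid only if the victim decides. Ruling out such tests calls for common knowledge of the fraud, which an asynchronous network cannot supply. Quorum intersection does, however, supply one further level of mutual knowledge for every two round trips. We show that $r$ levels bound the fork probability by a multiple of $\rho^r/r!$, where $\rho$ is roughly the ratio of the gain to the total deposit when $n=5f{+}1$. Conversely, loyalty tests defeat every protocol that only imposes fines and has too few rounds.

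\subsection{Contributions}

All results are in the model of Section~\ref{sec:model}. (1)~We give a finalization layer under which any positive deposit makes forks arbitrarily unlikely in every equilibrium of a coalition of any size, provided that the loot is divided before deposits are settled (Theorem~\ref{thm:upper}). It pays no rewards and runs no winner consensus. (2)~We remove the timing condition by means of a reward that fines cover in expectation (Theorem~\ref{thm:jackpot}). (3)~We prove that, for fixed $n$, every protocol that only imposes fines needs deposit $\Omega(G/D)$ at latency $D$ (Theorem~\ref{thm:latency}), and deposit $\Omega(G/\log(G/\eta))$ if players ignore gains of at most $\eta$ (Theorem~\ref{thm:precision}). (4)~We combine these bounds to determine the least deposit of such protocols within a factor $O(n)$ (Theorem~\ref{thm:main}), and we show that they need $n\geq 3f{+}2$ for any tradeoff to exist (Theorem~\ref{thm:limits}).

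\section{Related Work}\label{sec:related}

\paragraph{Rational consensus.}
Abraham et al.~\cite{ADGH} defined $(k,t)$-robustness. Ranchal-Pedrosa and Gramoli~\cite{TRAP} introduced baiting for coalitions below $n/2$, and Ranchal-Pedrosa and Marsh~\cite{SNARE} adapted it to $n=5f{+}1$. We keep their separation between predecisions and decisions, and their use of concealed reports. Naderi and Gramoli~\cite{STAKE} treat repeated consensus with coalitions of up to about $2n/3$. Their stake is proportional to liquidity, with a ratio that depends on the probability that a network partition succeeds. Here the coalition controls the schedule outright.

\paragraph{Accountability and bribery.}
Our vote round is the accountability layer of Civit et al.~\cite{ABC}. Budish et al.~\cite{BLR} and Chung and Liu-Zhang~\cite{CL} show that a large coalition can prevent slashing from being executed. We assume that evidence can be published at settlement, and study the size of the deposit. Mouallem et al.~\cite{Alert} prove that alerting protocols with penalty $L$ and a constant operator budget resist bribes of order $n^2L$, and no more, when the briber sees who raised the alert. Kelkar et al.~\cite{Omerta} study whistleblowing against coalitions that penalize defectors by contract, and show that unconditional security is impossible. In our results the attack budget is bounded, but its ratio to the deposit can be arbitrarily large at fixed $n$.

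\paragraph{Mechanism design and knowledge.}
Several ingredients come from other fields. Unravelling a large gain in small steps with a small fine is the idea of Abreu and Matsushima~\cite{AM}; Glazer and Rosenthal~\cite{GR} questioned its reliance on long chains of exact reasoning. Ben-Porath and Lipman~\cite{BL} combine small transfers with hard evidence. Pardoning a single informant is standard in leniency programs~\cite{Spagnolo}, and randomizing the response to protect an informant is due to Chassang and Padr\'o i Miquel~\cite{CP}. Our rare large reward mirrors Becker's rare large fine~\cite{Becker}. The chains in our lower bounds draw on the electronic mail game~\cite{Rubinstein}, randomized coordinated attack~\cite{VL} and rank uncertainty~\cite{HLR}. Our contribution is to make unravelling work when an adversary controls the players' information through the schedule, and to determine how many rounds this costs.

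\section{Model}\label{sec:model}

There are $n\geq 3f{+}1$ players, with $f\geq 1$. A set $T$ of at most $f$ players is Byzantine, a set $K$ of $k$ players is rational, and the rest are correct. We place no bound on $k$. As in~\cite{TRAP}, coalition members know every player's type and correct players do not. We write
\[
h=n-f,\qquad s=n-3f .
\]
Two quorums of size $h$ share at least $n-2f$ players, of whom at least $s$ are not Byzantine.

Signatures are ideal: a party can send a signature only if it holds the signing key or has received that signature. Deviating players may share keys. Players communicate over private, authenticated pairwise channels, and each player chooses what is sent on its own channels.

\subsection{An extensive form game}

The coalition is run by an \emph{organizer}, which has no incentives of its own and commits to an arbitrary randomized strategy. The game has two stages.

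In the \emph{agreement stage}, the organizer chooses the inputs, controls $T$ and acts as the scheduler. It repeatedly selects one player to move and the messages to deliver to it, subject to partial synchrony~\cite{DLS}. It may talk privately with each rational player, who may lie to it. It observes all decisions and the endpoints of all messages. It does not observe the local state of a non-Byzantine player, or the content or length of a message between two such players. The organizer fixes the length of the stage, which may be any finite number of moves. A \emph{fork} occurs if two correct players decide different values.

In the \emph{settlement stage}, players post messages on a public board, and a settlement rule, which may toss a public coin, assigns a transfer $\tau_i$ to each player $i$. This stage models the release of deposits after an unbonding period. The board is unavailable during the agreement stage.

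The organizer pays each $i\in K$ an amount $g_i\geq 0$, which may depend on everything it has observed, subject to $\sum_i g_i\leq G$. We call $G$ its \emph{budget}. The payments model both loot and bribes, and they are allowed even without a fork. The organizer is \emph{prompt} if it fixes them at the end of the agreement stage, and \emph{patient} if it may wait for the settlement. A rational player maximizes the expectation of
\[
u_i=g_i+\tau_i .
\]
A threat to confiscate collateral $P$ from each member is covered by adding $kP$ to the budget.

We take the setup, the messages, the moves and the number of posting rounds to be finite for each length of the agreement stage. Every game is then finite and has an equilibrium~\cite{Nash}.

\subsection{Solution concepts}

A protocol is \emph{$f$-immune} if, in every infinite partially synchronous run in which at most $f$ players deviate, the others solve consensus. Immunity makes no use of the settlement.

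\begin{definition}[Latency]
A protocol has \emph{latency} $D$ if the following holds for both $v\in\{0,1\}$. Whenever $f$ players never move and the others run the protocol in lockstep with input $v$, each of the others decides $v$ within $D$ steps. In lockstep, messages sent at one step are delivered at the next.
\end{definition}

\begin{definition}[Fines only]
A protocol is \emph{fines-only with deposit $L$} if $\tau_i\in[-L,0]$ always, and $\tau_i=0$ whenever player $i$ follows the protocol.
\end{definition}

\begin{definition}[Safety in equilibrium]\label{def:safe}
Fix $K$, $T$ and an organizer. A strategy profile of $K$ is an \emph{$\eta$-equilibrium} if no rational player can raise its expected utility by more than $\eta$ by changing only its own strategy. A protocol is \emph{$(\epsilon,\eta)$-safe} against budget $G$ if, for all $K$ and $T$ and every prompt organizer with budget $G$, every $\eta$-equilibrium forks with probability at most $\epsilon$.
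\end{definition}

Thus an attack counts if no member wants to defect from it, in the spirit of coalition-proofness~\cite{BPW}. This is the premise of baiting. Since the organizer can act as a mediator, the definition covers correlated attacks, and it covers attacks sustained by threats that are not credible. A coalition that can bind its members to a joint strategy cannot be deterred by small deposits (Theorem~\ref{thm:limits}).

\section{The \Lure{} Protocol}\label{sec:protocol}

\Lure{} has a depth parameter $r\geq 1$ and a jury size $m$ with $1\leq m\leq\min\{2f,s-1\}$, so it requires $n\geq 3f{+}2$. Put $M=r^2$. Predecisions come from an $f$-immune consensus protocol with some finite latency $D_0$, for example that of~\cite{DLS}.

\paragraph{Finalization (Algorithm~\ref{alg:final}).}
Each player signs one vote, for its predecision. A \emph{certificate} consists of $h$ signed votes for one value. After collecting a certificate for a value $v_q$, player $q$ runs $2r$ rounds of queries. A \emph{reply} contains the signed query, the sender's signed vote for $v_q$, and a tip. In each round $q$ \emph{counts} the first reply of each of the first $h$ senders, regardless of their tips. It \emph{finishes} when it completes round $2r$.

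A \emph{tip} is a pair $(x,c)$ with $x\in\{0,\dots,M\}$. Its \emph{value} is $x$ if $c$ is a certificate for a value other than $v_q$. Every other tip, including an empty one, has value $0$. Tips are never forwarded and are used only to compute $b_q$ and $\nu_q$.

\begin{algorithm}[t]
\caption{\Lure{} finalization for player $q$}\label{alg:final}
\begin{algorithmic}[1]
\Statex \textbf{upon} predeciding $v$:
\State broadcast $\langle\textsc{Vote},v\rangle_q$
\Statex \textbf{upon} a query from $p$ for a value $v$, once $q$ has voted for $v$:
\State send $p$ the query, $\langle\textsc{Vote},v\rangle_q$ and an empty tip
\Statex \textbf{upon} first receiving \textsc{Vote} messages that form a certificate $c_q$, for a value $v_q$:
\For{$j=1,\dots,2r$}
  \State broadcast $\langle\textsc{Query},j,c_q\rangle_q$
  \State wait until $h$ replies to this query are counted; let $Q_q^j$ be their senders
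\EndFor
\State $b_q\gets$ the largest tip value in a counted reply
\State $\nu_q\gets$ the least-indexed sender of a counted reply with tip value $b_q$ \Comment{the nominee}
\State draw $U_q$ uniformly from $\{1,\dots,M\}$
\If{$b_q<U_q$} \textbf{decide} $v_q$
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Settlement.}
\begin{enumerate}[label=S\arabic*.,leftmargin=2.5em]
\item Each correct player posts the votes contained in its counted replies. Let $E$ be the set of players with signed votes for two different values on the board.
\item If $|E|\geq n-2f$, the players outside $E$ are placed in $2f$ seats, some of which may stay empty. The coin selects $m$ seats uniformly at random, and their occupants form the \emph{jury}. Otherwise the jury is empty.
\item Each juror may post one name. A correct juror $q$ posts $\nu_q$ if it has finished. Every member of $E$ whom no juror names is fined $L$.
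\end{enumerate}
Jurors need not agree, and dishonest jurors may post last. When $n\geq 5f{+}1$ we may take $m=2f$, in which case no coin is needed.

\begin{lemma}[Immunity]\label{lem:immune}
\Lure{} is $f$-immune, is fines-only with deposit $L$, and has latency $D_0+4r+1$.
\end{lemma}
\begin{proof}
If at most $f$ players deviate, all the others vote for the same valid value. No other value has a certificate, since $h>f$, so every tip has value $0$. At least $h$ players answer each query of a non-deviating player, which therefore finishes and decides. In lockstep, the votes take one step and each round takes two. A player who follows the protocol signs only one vote and is never in $E$.
\end{proof}

\section{Analysis}\label{sec:analysis}

We first extract levels of knowledge from the schedule. We then show that equilibrium links each level to the one below it, and solve the resulting recurrence. Put
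\begin{equation}\label{eq:W}
W=\frac{m(s-m)}{2f}\,L,\qquad \rho=\frac{G+nL}{W}.
\end{equation}

\subsection{Levels of knowledge}

Fix an ordered pair $(p,q)$ of distinct correct players. Let $A_0$ be the sure event. For $1\leq d\leq r$, let $A_d$ be the event that
\begin{quote}
$q$ finishes, $v_p\neq v_q$, and $p$ completes round $d$ before $q$ issues query $2r+1-d$.
\end{quote}
A reply to query $2r+1-d$ of $q$ is \emph{$d$-informed} if, when it is sent, its sender has received query $d$ of $p$ and that query is for a value other than $v_q$. The sender can recognize this condition, and it then holds a certificate that supports a tip of any value. Let $I_d$ be the set of rational players with a counted $d$-informed reply.

\begin{lemma}[Knowledge]\label{lem:know}
For $1\leq d\leq r$:
\begin{enumerate}[label=(\roman*)]
\item On $A_d$ we have $|E|\geq n-2f$ and $|I_d\cap E|\geq s$.
\item If $q$ finishes and $I_d\neq\emptyset$, then $A_{d-1}$ holds.
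\item If $p$ and $q$ decide differently, then $A_r$ holds for $(p,q)$ or for $(q,p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $X=Q_p^d\cap Q_q^{2r+1-d}$, so $|X|\geq n-2f$. Players $p$ and $q$ post conflicting votes of every member of $X$. Hence $X\subseteq E$, no member of $X$ is correct, and $|X\cap K|\geq s$. Each member included query $d$ of $p$ in a reply before $p$ completed round $d$. Its counted reply in round $2r+1-d$ of $q$ contains a query that was signed after that moment, so this reply is $d$-informed. Thus $X\cap K\subseteq I_d$.

(ii) There is nothing to prove for $d=1$. For $d\geq2$, a $d$-informed reply shows that $v_p\neq v_q$. It is sent after $p$ issues query $d$, and hence after $p$ completes round $d-1$. If it is counted, it is received before $q$ issues query $2r+2-d$.

(iii) Both players finish. Whichever completes round $r$ first does so before the other issues query $r+1$.
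\end{proof}

\subsection{The bidding inequality}

Fix a prompt organizer and an $\eta$-equilibrium. Write $b=b_q$ and $U=U_q$, with $b=\infty$ if $q$ does not finish. For $x\in\{1,\dots,M\}$ define
\[
F_d(x)=\Pr[A_d\text{ and }b<x].
\]

\begin{lemma}[Bidding]\label{lem:bid}
For $1\leq d\leq r$ and $1\leq x\leq M$,
\begin{equation}\label{eq:rec}
F_d(x)\leq\frac{k\eta}{W}+\frac{\rho}{M}\sum_{y=1}^{x}F_{d-1}(y).
\end{equation}
\end{lemma}
\begin{proof}
For each $i\in K$, consider the following deviation. Player $i$ runs its equilibrium strategy. Whenever that strategy sends $q$ a $d$-informed reply whose tip has value below $x$, player $i$ substitutes a tip of value $x$. It then continues as though it had sent the original.

Couple the equilibrium run and these $k$ deviating runs by using the same random choices. Let $u_i'$ be the utility of $i$ in its own deviating run, and let $\Delta=\sum_{i\in K}(u_i'-u_i)$. The equilibrium condition gives
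\begin{equation}\label{eq:eq}
\Ex[\Delta]\leq k\eta .
\end{equation}

Nobody's behavior depends on the substituted tips until $q$ finishes, and uncounted tips never matter. Hence $u_i'=u_i$ if $q$ does not finish or if $i\notin I_d$. Now condition on a history up to the moment at which $q$ finishes, with $I_d\neq\emptyset$, and condition on $U$. This history determines $b$, $I_d$ and $A_d$. For $i\in I_d$, the deviation changes the top tip to $\max\{b,x\}$, and it either leaves the nominee unchanged or makes $i$ the nominee. If $b<x$, then $i$ is the nominee in its deviating run. Call the draw \emph{spoiled} if $b<U\leq x$.

\emph{Case 1: the draw is not spoiled.} Then $q$ makes the same choice about deciding in all the runs. The rest of the agreement stage, the payments $g_i$, the set $E$ and the jury are therefore the same in all of them. The deviating run of $i$ can end differently only if $q$ is a juror and its nominee has changed. In that event $q$ names $i$, who pays no fine whatever the other jurors do. So $u_i'\geq u_i$ for every $i$.

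Suppose in addition that $A_d$ holds and $b<x$. By Lemma~\ref{lem:know}(i), and because $q\notin E$, player $q$ is a juror with probability $m/(2f)$. When it is, each member of $I_d\cap E$ is pardoned in its own deviating run. In the equilibrium run at most $m$ players are pardoned, so at least $s-m$ of these members pay $L$. The conditional expectation of $\Delta$ in Case~1 is therefore at least
\[
W\cdot\one[A_d\text{ and }b<x].
\]

\emph{Case 2: the draw is spoiled.} Here $b<x$. We always have $u_i'+L\geq 0$ and
\begin{equation}\label{eq:cap}
\sum_{i\in I_d}(u_i+L)\leq G+nL .
\end{equation}
If $A_d$ holds, each of the at least $s$ members of $I_d$ is named in its deviating run with probability at least $m/(2f)$. Then $\sum_{i\in I_d}(u_i'+L)$ has conditional expectation at least $smL/(2f)\geq W$. The conditional expectation of $\Delta$ in Case~2 is therefore at least
\[
W\cdot\one[A_d\text{ and }b<x]-(G+nL).
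\]

The event $A_d$ implies that $q$ finishes and $I_d\neq\emptyset$, so the two cases give
\[
\Ex[\Delta]\geq W F_d(x)-(G+nL)\Pr[I_d\neq\emptyset\text{ and }b<U\leq x].
\]
The draw $U$ is uniform and independent of the history before it. By Lemma~\ref{lem:know}(ii), the last probability is at most
\[
\sum_{y=1}^x\Pr[A_{d-1},\ b<y,\ U=y]=\frac1M\sum_{y=1}^xF_{d-1}(y).
\]
Combining this with~\eqref{eq:eq} proves~\eqref{eq:rec}.
\end{proof}

\subsection{Safety with any positive deposit}

\begin{theorem}[Rounds replace deposits]\label{thm:upper}
Let $n\geq 3f{+}2$ and $L>0$. For any number of rational players and every prompt organizer with budget $G$, every $\eta$-equilibrium of \Lure{} satisfies
\begin{equation}\label{eq:main}
\Pr[\mathrm{fork}]\leq 2n^2\left(\frac{\rho^r}{r!}+\frac{n\eta}{W}\,e^{\rho}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $a_j(x)=(\rho/M)^j\binom{x+j-1}{j}$. Then $a_0=1$ and $a_j(x)=(\rho/M)\sum_{y=1}^x a_{j-1}(y)$. Since $F_0\leq 1$, Lemma~\ref{lem:bid} and induction on $d$ give
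\[
F_d(x)\leq a_d(x)+\frac{k\eta}{W}\sum_{j=0}^{d-1}a_j(x).
\]
For $j\leq r$, the choice $M=r^2$ gives
\[
a_j(M)=\frac{\rho^j}{j!}\prod_{i=0}^{j-1}\Bigl(1+\frac iM\Bigr)\leq\frac{\rho^j}{j!}\,e^{j^2/(2M)}\leq\frac{2\rho^j}{j!}.
\]
Hence $F_r(M)\leq 2\rho^r/r!+2n\eta e^\rho/W$. A correct player $q$ decides only if $b_q<M$. By Lemma~\ref{lem:know}(iii), a fork implies that $A_r$ and $b_q<M$ both hold for some ordered pair $(p,q)$ of correct players. There are fewer than $n^2$ such pairs.
\end{proof}

For $\eta=0$, the bound tends to zero as $r$ grows, whatever $G$ and $L$ are.

\begin{corollary}\label{cor:params}
\begin{enumerate}[label=(\roman*)]
\item If $n=5f{+}1$ and $m=f$, then \Lure{} is $(\epsilon,0)$-safe against budget $G$ whenever
\[
r\geq\max\Bigl\{55\Bigl(1+\frac{G}{nL}\Bigr),\ \log_2\frac{2n^2}{\epsilon}\Bigr\}.
\]
\item Let $n\geq3f{+}2$, $m=\min\{2f,\lfloor s/2\rfloor\}$ and $\lambda=\min\{r,\log_2(G/\eta)\}$, where the logarithm is infinite if $\eta=0$. If $\lambda\geq36n^2/s^2$ and $L\geq 36nG/(s^2\lambda)$, then \Lure{} is $(4n^32^{-\lambda/2},\eta)$-safe against budget $G$.
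\end{enumerate}
\end{corollary}
\begin{proof}
If $r\geq 2e\rho$, then $\rho^r/r!\leq(e\rho/r)^r\leq2^{-r}$.

(i) Here $W=(f+1)L/2\geq nL/10$, so $\rho\leq10(1+G/(nL))$ and $r\geq2e\rho$.

(ii) If $s\leq4f$, then $W=\lfloor s^2/4\rfloor L/(2f)\geq s^2L/(9f)$. Otherwise $W=(s-2f)L\geq sL/2$. In both cases $W\geq s^2L/(3n)$. Hence $W\geq12G/\lambda$ and $\rho\leq\lambda/12+3n^2/s^2\leq\lambda/6$. The first term in the parentheses of~\eqref{eq:main} is at most $2^{-\lambda}$. The second is at most $n2^{-\lambda}(\lambda/12)e^{\lambda/6}\leq n2^{-\lambda/2}$, because $\lambda/12$ and $e^{\lambda/6}$ are each at most $2^{\lambda/4}$.
\end{proof}

\subsection{Patient organizers}

A patient organizer can cancel the value of a pardon by refunding all fines. To defeat it, we offer a prize that exceeds its budget and award the prize rarely.

The \emph{jackpot variant} of \Lure{} sets $R=\max\{2G,sL\}$ and $\mu=sL/(2fR)$. In step S2, if $|E|\geq n-2f$, the coin selects at most one of the $2f$ seats, each with probability $\mu$. In step S3, every member of $E$ is fined $L$, and the player named by the juror, if any, receives $R$.

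\begin{theorem}[Patient organizers]\label{thm:jackpot}
Let $n\geq3f{+}2$. In the jackpot variant, correct players are never fined, and the expected reward, conditional on the history through step S1, is at most the total fine of the rational players. For every patient organizer with budget $G$, every $\eta$-equilibrium satisfies~\eqref{eq:main} with
\[
W=\frac{s(s-1)}{4f}\,L,\qquad \rho=\frac{G+nL}{W}.
\]
\end{theorem}
\begin{proof}
Correct players are never in $E$. A reward is possible only if $|E|\geq n-2f$. In that case at least $s$ rational players are fined, and the expected reward is at most $2f\mu R=sL$.

For the bound, it suffices to recheck the two cases of Lemma~\ref{lem:bid}. In Case~1, the runs agree through step S2. The deviating run of $i$ ends differently only if $q$ is the juror and its nominee has changed. Then $i$ receives $R$ in the deviating run and no reward in the equilibrium run. Its fine is the same, and its payment from the organizer falls by at most $G$. So $u_i'-u_i\geq R/2$. If $A_d$ holds and $b<x$, the nominee changes for at least $s-1$ members of $I_d$. The conditional expectation of $\Delta$ is then at least $\mu(s-1)R/2=W$.

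In Case~2, inequality~\eqref{eq:cap} holds in conditional expectation, because $u_i+L\geq0$ for all $i\in K$ and the expected total transfer to $K$ is at most zero. On $A_d$, the conditional expectation of $\sum_{i\in I_d}(u_i'+L)$ is at least $s\mu R\geq W$.

This proves~\eqref{eq:rec}, and the proof of Theorem~\ref{thm:upper} applies unchanged.
\end{proof}

Here too $W\geq s^2L/(3n)$, so the estimate in Corollary~\ref{cor:params}(ii) holds against patient organizers.

\section{Impossibility Results}\label{sec:lower}

Fix any fines-only protocol with deposit $L$ and latency $D$. The results of this section hold even if its settlement rule can read the entire history of the game.

\subsection{The partition attack}

Split the players into sets $P_0$, $P_1$ and $T$ of size $f$ and a set $K=\{1,\dots,s\}$. The players in $P_v$ are correct and have input $v$.

In \emph{phase $v$}, the players in $P_v\cup K\cup T$ move in lockstep for $D$ steps. They receive only the messages that they send one another during this phase, and the players in $T$ run a fresh copy of the protocol with input $v$. The organizer runs phase $0$, phase $1$, or both in that order. The network then stabilizes, all delayed messages are delivered, and the stage continues for any fixed number of steps.

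Let $S_v$ be the event that a fixed member of $P_v$ decides $v$ during phase $v$. Unless stated otherwise, rational players have input $0$ and are told the current phase at each move. A rational player is \emph{loyal} if it runs a fresh copy of the protocol with input $v$ in phase $v$. If all are loyal and both phases are run, then $S_0$ and $S_1$ both hold, by the definition of latency.

\begin{theorem}[Limits of the tradeoff]\label{thm:limits}
\begin{enumerate}[label=(\roman*)]
\item If $n=3f{+}1$, then $(\epsilon,0)$-safety against budget $G$ requires $L\geq(1-\epsilon)G$.
\item If $L\leq G/s$, some patient organizer with budget $G$ has a $0$-equilibrium that always forks.
\item If the members of $K$ can bind themselves to a joint strategy and share a gain $\GG$ from a fork equally, each can obtain at least $\GG/s-L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run both phases. (i) Here $s=1$. Pay the single rational player $G$ if a fork occurs. Loyalty yields at least $G-L$, so every best response forks with probability at least $1-L/G$. (ii) Refund each rational player's fine. All strategies then yield $0$, so loyalty is an equilibrium. (iii) All members play loyally.
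\end{proof}

\subsection{Short protocols need large deposits}

\begin{theorem}[Latency bound]\label{thm:latency}
If
\[
L\leq\frac{G}{8s^2(D+68s)},
\]
then some prompt organizer with budget $G$ has a $0$-equilibrium that forks with probability greater than $1/2$. Its expected total payment is at most $9G/64$.
\end{theorem}
\begin{proof}
The organizer secretly draws one of the scenarios below. In some of them it marks certain rational players as \emph{bystanders}, tells them so at their first move, and gives them the input of the only phase that is run.

\begin{itemize}[leftmargin=1.5em]
\item \emph{Test $j$}, for $1\leq j\leq s$, has probability $1/(8s)$. Only phase $0$ is run, and players $j+1,\dots,s$ are bystanders. Player $j$ is paid $G$ if $S_0$ holds.

\item \emph{Test $(\ell,j)$}, for $0\leq\ell\leq D$ and $1\leq j\leq s$, has probability $\pi_\ell=2^{\ell-D}/(128s^2)$. Players $1,\dots,j$ have \emph{level} $\ell$, and the other rational players have level $\ell-1$. Level $-1$ means bystander. Phase $0$ is cut short: $P_0\cup T$ takes $\ell$ steps, and each rational player of nonnegative level takes as many steps as its level. Phase $1$ is then run in full. Player $j$ is paid $G$ if $S_1$ holds.

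\item The \emph{attack} has the remaining probability. Both phases are run in full, so every rational player has level $D$. Nobody is paid.
\end{itemize}

A player who is not a bystander is told only the current phase, so it learns its level when phase $1$ begins. The tests have total probability at most $1/8+2s\pi_D\leq9/64$, which bounds the expected payment.

Require bystanders to follow the protocol, and take an equilibrium of the resulting finite game. It is also an equilibrium of the unrestricted game. Indeed, a bystander is never paid and incurs no fine by following the protocol, so it already has its largest possible utility.

\emph{The first branch.} Let $\phi_j$ be the probability of $S_0$ in test $j$. Let $\phi_0=1$, which is the probability when all rational players are bystanders. Player $j$ can deviate by always running the protocol with input $0$ in phase $0$. This makes phase $0$ of test $j$ behave as that of test $j-1$. The deviation costs at most $L$ in fines, and at most $G\sum_\ell\pi_\ell\leq G/(64s^2)$ in payments from the tests $(\ell,j)$. Since it is not profitable,
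\[
\frac{G}{8s}(\phi_{j-1}-\phi_j)\leq L+\frac{G}{64s^2}.
\]
Summing over $j$ gives
\begin{equation}\label{eq:phi}
\phi_s\geq\frac78-\frac{8s^2L}{G}.
\end{equation}

\emph{The second branch.} Let $\psi_{\ell,j}$ be the probability of $S_1$ in test $(\ell,j)$. Put $\psi_{\ell,0}=\psi_{\ell-1,s}$ for $\ell\geq1$, and put $\psi_{0,0}=1$, which corresponds to all rational players being bystanders. The level assignments behind $\psi_{\ell,j-1}$ and $\psi_{\ell,j}$ differ only for player $j$.

Consider the deviation in which player $j$, on entering phase $1$ at level $\ell$, imitates level $\ell-1$. If $\ell\geq1$, it erases its last step of phase $0$ from its history and applies its equilibrium strategy to the shortened history. If $\ell=0$, it runs the protocol with input $1$.

We claim that $S_1$ then has probability $\psi_{\ell,j-1}$ in test $(\ell,j)$. No message from phase $0$ is delivered in phase $1$. So phase $1$ depends on the past only through the setup and the histories and random choices of the rational players. In both level assignments, those histories are truncations of one and the same lockstep run of phase $0$. After the erasure the truncations coincide, which proves the claim.

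The deviation affects only scenarios in which $j$ has level $\ell$, and test $(\ell,j)$ is the only one of them that pays $j$. For $\ell<D$, these scenarios have total probability at most $(s-j+1)\pi_\ell+(j-1)\pi_{\ell+1}\leq2s\pi_\ell$. For $\ell=D$, we bound their probability by $1$. In each of them the deviation adds at most $L$ in fines. Therefore
\[
\psi_{\ell,j-1}-\psi_{\ell,j}\leq
\begin{cases}
2sL/G & \text{if }\ell<D,\\
128s^2L/G & \text{if }\ell=D.
\end{cases}
\]
Summing over all $\ell$ and $j$ gives
\begin{equation}\label{eq:psi}
\psi_{D,s}\geq1-\frac{(2s^2D+128s^3)L}{G}.
\end{equation}

\emph{The fork.} In the attack, phase $0$ is distributed as in test $s$, and the two phases together are distributed as in test $(D,s)$. By~\eqref{eq:phi} and~\eqref{eq:psi}, the events $S_0$ and $S_1$ both hold with probability at least
\[
\frac78-\frac{2s^2(D+68s)L}{G}\geq\frac58 .
\]
The attack has probability at least $55/64$, and $\frac{55}{64}\cdot\frac58>\frac12$.
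\end{proof}

\subsection{Imprecise players need large deposits}

The factor $e^\rho$ in~\eqref{eq:main} means that small deposits work only if players respond to very small gains. The next theorem shows that every fines-only protocol has this limitation.

\begin{theorem}[Precision bound]\label{thm:precision}
Let $0<\eta\leq G$ and $J=1+\lceil\log_2(G/\eta)\rceil$. If $L\leq G/(4s^2J)$, then some prompt organizer with budget $G$, which pays only when a fork occurs, has an $\eta$-equilibrium that forks with probability at least $1/2$.
\end{theorem}
\begin{proof}
The organizer always runs both phases in full. It secretly draws a scenario $(\ell,j)$, with $1\leq\ell\leq J$ and $1\leq j\leq s$, with probability
\[
\pi_\ell=\frac{2^\ell}{s(2^{J+1}-2)}.
\]
Players $1,\dots,j$ have level $\ell$, and the other rational players have level $\ell-1$. Each is told its own level at the start. Player $j$ is paid $G$ if $S_0$ and $S_1$ both hold.

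Require players of level $0$ to be loyal, and take an equilibrium of the resulting finite game. Let $\psi_{\ell,j}$ be the probability of $S_0\cap S_1$ in scenario $(\ell,j)$. Put $\psi_{1,0}=1$, the value when all are loyal, and $\psi_{\ell,0}=\psi_{\ell-1,s}$ for $\ell\geq2$.

At level $\ell\geq1$, player $j$ can behave as it would at level $\ell-1$. This changes its expected payment by $\pi_\ell G(\psi_{\ell,j-1}-\psi_{\ell,j})$. It has level $\ell$ with probability at most $2s\pi_\ell$, so its expected fine grows by at most $2s\pi_\ell L$. Hence $\psi_{\ell,j-1}-\psi_{\ell,j}\leq2sL/G$. There are $sJ$ such steps, so every scenario forks with probability at least $1-2s^2JL/G\geq1/2$.

In the unrestricted game, each player is still best responding at every positive level. It has level $0$ with probability at most $s\pi_1\leq2^{1-J}\leq\eta/G$. At that level it is never paid, so it can gain at most $L\leq G$. The profile is therefore an $\eta$-equilibrium.
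\end{proof}

\section{Summary of Regimes}\label{sec:summary}

Table~\ref{tab:regimes} collects the results. Its first row is the known no-fork regime, in which quorum intersection alone prevents disagreement. All other rows allow coalitions of any size.

\begin{table}[h]
\centering
\caption{Deposit needed for fork probability at most a fixed $\epsilon<1/2$, for fixed $n$ and large $\lambda=\min\{D,\log_2(G/\eta)\}$.}\label{tab:regimes}
\begin{tabular}{@{}lllll@{}}
\toprule
Players & Organizer & Settlement & Deposit & Reference\\
\midrule
$|K|+|T|<n-2f$ & any & none & $0$ & \cite{SNARE}\\
$n=3f{+}1$ & prompt & fines only & $\geq(1-\epsilon)G$ & Theorem~\ref{thm:limits}\\
$n\geq3f{+}2$ & prompt & fines only & $\Theta(G/\lambda)$ & Theorem~\ref{thm:main}\\
$n\geq3f{+}2$ & patient & fines only & $>G/s$ & Theorem~\ref{thm:limits}\\
$n\geq3f{+}2$ & patient & jackpot & $O(G/\lambda)$ & Theorem~\ref{thm:jackpot}\\
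\bottomrule
\end{tabular}
\end{table}

\section{Correctness and Optimality}\label{sec:main}

Let $L^*$ be the infimum of the deposits of $f$-immune fines-only protocols that have latency $D$ and are $(\epsilon,\eta)$-safe against budget $G$.

\begin{theorem}[Main]\label{thm:main}
For $n\geq3f{+}2$ and $0<\epsilon<1/2$, there is a constant $\lambda_0=\lambda_0(n,\epsilon)$ such that, whenever $\lambda=\min\{D,\log_2(G/\eta)\}\geq\lambda_0$,
\[
\frac{G}{16\,(n-3f)^2\,\lambda}\;\leq\;L^*\;\leq\;\frac{216\,n\,G}{(n-3f)^2\,\lambda}.
\]
\end{theorem}
\begin{proof}
For the upper bound, run \Lure{} with $r=\lfloor D/5\rfloor$. For large $\lambda_0$, Lemma~\ref{lem:immune} gives latency at most $D$, and $\lambda'=\min\{r,\log_2(G/\eta)\}\geq\lambda/6$. Increase $\lambda_0$ so that $\lambda'\geq36n^2/s^2$ and $4n^32^{-\lambda'/2}\leq\epsilon$. Corollary~\ref{cor:params}(ii) then applies with $L=36nG/(s^2\lambda')$.

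For the lower bound, take $\lambda_0\geq68n$ and suppose that $L\leq G/(16s^2\lambda)$. If $\lambda=D$, then Theorem~\ref{thm:latency} applies, and its $0$-equilibrium is also an $\eta$-equilibrium. Otherwise $J\leq\lambda+2\leq2\lambda$, and Theorem~\ref{thm:precision} applies. In both cases some $\eta$-equilibrium forks with probability greater than $\epsilon$.
\end{proof}

\section{Impact on Prior Work}\label{sec:impact}

\paragraph{The utilities of \Snare{}.}
In~\cite{SNARE}, a rational player receives $1$ when the decisions agree on a valid value, and a set of coalition members shares $(a-1)\GG$ when there are $a\geq2$ branches. Suppose that this set is all of $K$, or that the organizer chooses it before the settlement.

\begin{corollary}\label{cor:snare}
Under these utilities, for every $n\geq3f{+}2$ and all $\GG,L,\epsilon>0$, there is an $r$ for which \Lure{} has the following properties for any number of rational players. Following the protocol is a $0$-equilibrium, solves consensus, and gives each rational player utility $1$. No $0$-equilibrium gives any rational player expected utility above $1+\epsilon$.
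\end{corollary}
\begin{proof}
If all rational players follow the protocol, Lemma~\ref{lem:immune} applies. If one deviates, at most $f+1<n-2f$ players sign two votes. No fork then occurs, and the deviator's utility is at most $1$.

The payoffs above are those of a prompt organizer with budget $G=n(1+\GG)$, and $u_i\leq1+n\GG\cdot\one[\mathrm{fork}]$. By Theorem~\ref{thm:upper}, a large $r$ makes the fork probability at most $\epsilon/(n\GG)$ in every $0$-equilibrium.
\end{proof}

\paragraph{The meaning of robustness.}
Read literally, $\epsilon$-$(k,t)$-robustness~\cite{ADGH} also covers joint deviations from which a member would like to defect. Theorem~\ref{thm:limits}(iii) uses only that nobody can lose more than $L$, so it applies to protocols with rewards as well. It shows that the literal notion requires $L\geq\GG/s-1-\epsilon$ when $k=s$ and $t=f$. For $n=101$ and $f=20$ this is about $\GG/41$, well above the deposit $0.00041\,\GG$ given in~\cite{SNARE}. The proofs there examine whether an individual member prefers to defect, and Definition~\ref{def:safe} makes that criterion explicit.

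\paragraph{The winner consensus.}
The ceiling of $73\%$ in \Snare{} comes from agreeing on one winner. \Lure{} lets each juror pardon a different player. For $n\geq5f{+}1$, every unconvicted player can be a juror: there are at most $2f$ of them, while a fork convicts at least $2f{+}1$ rational players. Some rational member is always left unpardoned and has a reason to bid.

\section{Discussion}\label{sec:discussion}

\paragraph{Assumptions.}
The deviation in Lemma~\ref{lem:bid} must be invisible to the organizer. Our proof does not cover coalitions that monitor or take over their members' channels. Unlike \Trap{} and \Snare{}, we also rely on a board at settlement time. Termination is guaranteed when at most $f$ players deviate, as they do in the honest equilibrium. A larger coalition can stall \Lure{} by staying silent.

\paragraph{Concrete cost.}
Take $n=101$, $f=m=20$ and a total deposit of $1\%$ of $G$. Then $\rho<972$, and $r=2700$ makes the fork probability smaller than $10^{-20}$ in every exact equilibrium. The same bound is informative for $\eta>0$ only when $\eta/G$ is exponentially small in $\rho$. We therefore view the result as a description of what incentives can achieve, and not as a recommendation for deployment. By Theorem~\ref{thm:precision}, no fines-only protocol avoids an exponential dependence of this kind at fixed $n$.

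\paragraph{Open questions.}
The bounds in Theorem~\ref{thm:main} differ by a factor of order $n$. The latency bound also uses the absence of rewards, which is what keeps bystanders honest. We do not know whether it extends to protocols that redistribute fines.

\section{Conclusion}\label{sec:conclusion}

Against attacks from which no member wants to defect, the deposit need not be a fixed fraction of the value at stake, and the coalition need not be bounded. With private channels, a public settlement after the loot is divided, and $n\geq3f{+}2$, every positive deposit suffices at a large enough latency. For fixed $n$ and protocols that only impose fines, the least deposit is inversely proportional to the latency, until it reaches a floor set by the smallest gain to which players respond.

\end{document}
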